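# Nearly Normal Distributions Without Principal Oriented Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delicado (1998, 2001) calls a point a *principal oriented point* if it is the conditional mean of a hyperplane that has least conditional total variance among the hyperplanes through that point. Curves made of such points extend the first principal component of a normal distribution. We show that a smooth positive density with Gaussian tails can have no principal oriented point at all, in any dimension $p\ge2$.

We also find the exact smoothness at which the normal picture breaks down. Take a nonsingular normal density whose largest eigenvalue is simple, and multiply it by a smooth factor close to 1 in the Hölder norm of order $r$. For $r<1$, an arbitrarily small perturbation can remove every principal oriented point. For $1\le r<2$, a sufficiently small perturbation leaves at least one, but an arbitrarily small one can leave exactly one. For $r\ge2$, a sufficiently small perturbation leaves a curve of them near any prescribed bounded segment of the first principal axis.

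**Key Words:** Conditional total variance; fixed points; floating bodies; Hölder perturbations; principal curves.

## 1 Introduction

Let $X$ be a random vector in $\mathbb R^p$ with a positive density. Among the hyperplanes through a point $z$, select one on which the conditional distribution of $X$ has least total variance, and move $z$ to the mean of that distribution. Delicado (1998, 2001) calls the fixed points of this operation *principal oriented points* (POPs). A curve made of them is a *principal curve of oriented points* (PCOP). If $X$ is normal and its largest eigenvalue is simple, the POPs fill the first principal axis.

The existence results of Delicado (1998) are conditional. His Theorem 1 gives a POP if the operation is single-valued and maps some compact set into itself. His Theorem 2 asserts that a PCOP passes through each POP if the minimizing hyperplane is unique at every point. He also notes that convergence of the iterated operation is not guaranteed, although it occurred in all his experiments.

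The aim of this paper is to find how much of this theory holds without those hypotheses. We work in what should be the most favourable case, that of smooth densities whose ratio to a normal density is uniformly close to 1. Even there the set of POPs can be empty, and then the iteration escapes to infinity from every starting point. The set can also be a single point. Two positive results show that these examples are optimal in the scale of Hölder norms.

Existence has been a concern since Hastie and Stuetzle (1989) defined principal curves by self-consistency. Kégl, Krzyżak, Linder and Zeger (2000) secured it by minimizing the expected squared distance under a length constraint. Delattre and Fischer (2020) showed that these minimizers are not self-consistent when the constraint is active. Einbeck, Tutz and Evers (2005) and Ozertem and Erdogmus (2011) proposed local definitions. All these works concern other notions of principal curve. For POPs, Delicado and Huerta (2003) developed bandwidth selection and software. We know of no earlier example of a positive density without POPs, and of no earlier stability threshold for them.

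Two of our tools are classical. The first is Dupin's theorem: hyperplanes cutting off a fixed mass touch their envelope at their barycentres (see Nagy, Schütt and Werner 2019, and Patáková, Tancer and Wagner 2022). The second is the use of fast oscillations to change derivatives while hardly changing a function, as in Nash (1954).

Section 2 gives the definitions and the four theorems. Section 3 draws consequences for iteration and estimation. Section 4 explains the two constructions, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Principal oriented points near a normal distribution

### 2.1 Definitions

Throughout, $p\ge2$ and $\gamma$ is the density of $N_p(0,\Sigma)$, where
$$\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p),\qquad \lambda_1>\lambda_2\ge\dots\ge\lambda_p>0 .$$
Put $d=p-1$, $D=\operatorname{diag}(\lambda_2,\dots,\lambda_p)$ and $\kappa=\operatorname{Trace}(D)$. Points are written $z=(x,y)\in\mathbb R\times\mathbb R^d$.

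For an integer $r\ge0$, let $\|g\|_r$ be the sum of the supremum norms on $\mathbb R^p$ of the partial derivatives of $g$ of order at most $r$. For other $r>0$, add to $\|g\|_{\lfloor r\rfloor}$ the Hölder seminorms of exponent $r-\lfloor r\rfloor$ of the derivatives of order $\lfloor r\rfloor$. For continuous $g$ with $\|g\|_0\le1/2$, let $f_g$ be the probability density
$$f_g\propto\gamma\,(1+g).$$
The conditional distribution on a hyperplane $H$ has density proportional to the restriction of $f_g$ to $H$. Let $\mu(H)$ be its mean and $\phi(H)$ its total variance, that is, the trace of its covariance matrix. Both are continuous in $H$.

**Definition 1 (Delicado 1998)** *A hyperplane is* principal at $z$ *if it minimizes $\phi$ among the hyperplanes containing $z$. The point $z$ is a* POP *if $z=\mu(H)$ for some $H$ that is principal at $z$. The set of POPs is $\Gamma(f_g)$. A* PCOP *is a curve in $\Gamma(f_g)$, parameterized by arc length on a nondegenerate interval.*

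Delicado conditions on a connected component of the intersection of $H$ with the support. Our densities have full support, so this makes no difference.

### 2.2 Nonexistence of POPs and PCOPs

**Theorem 1** *For every $0\le r<1$ and $\varepsilon>0$ there is $g\in C^\infty(\mathbb R^p)$ with $\|g\|_r<\varepsilon$ and $\Gamma(f_g)=\emptyset$.*

**Theorem 2** *For every $0\le r<2$ and $\varepsilon>0$ there is $g\in C^\infty(\mathbb R^p)$ with $\|g\|_r<\varepsilon$ and $\Gamma(f_g)=\{0\}$. In particular, $f_g$ has no PCOP. Moreover, $g$ can be taken even in $x$ and in $y$, with*
$$\|g\|_2\le C_D\,(1-\lambda_2/\lambda_1),$$
*where $C_D$ depends only on $D$. If $\lambda_1/\lambda_2$ is close enough to 1, depending on $D$, this density is strongly log-concave.*

**Remark 1.** The density of Theorem 1 is smooth, has all moments, and has a positive integral over every hyperplane. So the regularity assumptions in Theorem 1 of Delicado (1998) do not by themselves give a POP. Theorem 2 shows that uniqueness of the minimizing hyperplane cannot be dropped from his Theorem 2, even for symmetric, strongly log-concave densities.

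### 2.3 Sharpness of the two exponents

**Theorem 3** *There is $\varepsilon>0$, depending on $\Sigma$, such that $\Gamma(f_g)\neq\emptyset$ for every $g\in C^1(\mathbb R^p)$ with $\|g\|_1<\varepsilon$.*

**Theorem 4** *For every $L>0$ there is $\varepsilon>0$, depending on $L$ and $\Sigma$, with the following property. If $g\in C^2(\mathbb R^p)$ and $\|g\|_2<\varepsilon$, then*
$$\Gamma(f_g)\cap\{|x|\le L\}=\{(x,\alpha(x)):|x|\le L\}$$
*for a $C^1$ function $\alpha$. The $C^1$ norm of $\alpha$ tends to 0 with $\|g\|_2$.*

The four theorems give the following classification for smooth $g$ with $\|g\|_r$ sufficiently small.

| Order of the norm | The set $\Gamma(f_g)$ |
|---|---|
| $0\le r<1$ | can be empty |
| $1\le r<2$ | is nonempty, and can be a single point |
| $r\ge2$ | contains a PCOP |

## 3 Consequences for iteration and for data sets

The population version of Algorithm 1 in Delicado (1998) sets $z_{k+1}=\mu(H_k)$, where $H_k$ is principal at $z_k$.

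**Corollary 1** *Let $g$ be as in Theorem 1.*

*(i) For every starting point and every choice of the principal hyperplanes, $|z_k|\to\infty$.*

*(ii) For each compact set $K$, all continuous $\tilde g$ with $\|\tilde g-g\|_0$ small enough satisfy $\Gamma(f_{\tilde g})\cap K=\emptyset$.*

By (i), the operation maps no nonempty compact set into itself. This includes the upper level sets of the density, which Remark 2 of Delicado (1998) proposes as candidates. By (ii), the absence of POPs from a given bounded region does not depend on the exact symmetry of our construction.

For data sets we get a lower bound that does not decrease with the sample size. Let $\Gamma_L(f)=\Gamma(f)\cap\{|x|\le L\}$, and let $d_H$ be the Hausdorff distance.

**Corollary 2** *Fix $0\le r<2$, $0<\varepsilon\le1/2$ and $L>0$. For every $n$ and every set-valued estimator $\hat\Gamma$ based on $n$ independent observations,*
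$$\sup_g\,P_{f_g}\big(d_H(\hat\Gamma,\Gamma_L(f_g))\ge L/2\big)\ge\tfrac12 .$$
*The supremum is over smooth $g$ with $\|g\|_r<\varepsilon$ and $\Gamma_L(f_g)\ne\emptyset$.*

## 4 How the examples work

Only hyperplanes nearly orthogonal to the first axis can be principal. Write them as
$$H(s,\tau)=\{(x,y):x=s+\tau\cdot y\}.$$
Let $\phi(s,\tau)$ be the total variance on $H(s,\tau)$, and let $m=m(s,\tau)$ be the conditional mean of $y$. Then $\mu(H(s,\tau))=(s+\tau\cdot m,\,m)$.

This mean also lies on the mirror hyperplane $H(s+2\tau\cdot m,-\tau)$. If $g$ is even in $y$, then $\phi$ is even in $\tau$. So $H(s,\tau)$ can be principal at its own mean only if
$$\phi(s,\tau)\le\phi(s+2\tau\cdot m,\ \tau).\tag{1}$$
Both examples are designed to violate (1).

**Example 1 (no POP).** The perturbation has three parts. A slowly varying part makes $\phi$ decrease in $s$. An oscillating part lowers $\phi$ for certain small nonzero slopes, and so forces the relevant principal hyperplanes to have those slopes.

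A second, stronger oscillation is concentrated near two values of $y$ whose squared norm equals the conditional total variance. To first order, mass placed there moves the conditional mean and leaves the total variance unchanged. We use it to make $\tau\cdot m>0$ for all the selected slopes while keeping $\partial_s\phi<0$. Then (1) fails. □

**Example 2 (one POP).** Here the density decreases in $|x|$, so $\tau\cdot m<0$ whenever $s>0$ and $\tau\ne0$. We make $\phi$ increase in $|s|$, which again contradicts (1). An oscillation is needed only to exclude $\tau=0$. Its amplitude can be the square of its wavelength, and this accounts for the exponent 2. □

## 5 Discussion

Near a normal distribution with a simple largest eigenvalue, the existence of POPs is controlled by one derivative of the density ratio, and the existence of PCOPs by two. Qualitative smoothness does not help, since both examples are of class $C^\infty$. Hence a uniform consistency theorem for sample PCOPs needs an assumption that excludes Example 2.

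Our results concern the distributional definition. They do not say that the kernel-smoothed algorithm with a fixed bandwidth has no fixed points. We have not treated a multiple largest eigenvalue. Theorem 4 concerns bounded segments only, and log-concavity is claimed only in Theorem 2.

## Appendix: Proofs

### Preliminaries

Let $\gamma_D$ be the density of $N_d(0,D)$ and $e$ the first coordinate vector of $\mathbb R^d$. Put
$$\rho(y)=(|y|^2-\kappa)\gamma_D(y),\qquad \langle s\rangle=(1+s^2)^{1/2}.$$
Fix an even smooth probability density $\zeta$ on $\mathbb R^d$, supported in the unit ball and positive at 0. Let $\zeta_\omega=\omega^{-d}\zeta(\cdot/\omega)$.

Under $\gamma$, the conditional law of $y$ on $H(s,\tau)$ is normal. Call its density $w_{s,\tau}$. Its mean and covariance are
$$m_\gamma=-\frac{sD\tau}{\lambda_1+\tau^tD\tau},\qquad C_\tau=D-\frac{D\tau\tau^tD}{\lambda_1+\tau^tD\tau},$$
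and the total variance on the hyperplane is
$$\phi_\gamma(\tau)=\operatorname{Trace}(C_\tau)+\tau^tC_\tau\tau=\kappa+\frac{\tau^tD(\lambda_1I-D)\tau}{\lambda_1+\tau^tD\tau}.\tag{2}$$
Hence there is $c_0>0$ such that $\phi_\gamma(\tau)\ge\kappa+c_0|\tau|^2$ for $|\tau|\le1$, and $\phi_\gamma\ge\kappa+c_0$ on all other hyperplanes. Hyperplanes parallel to the first axis are covered by continuity.

**Lemma 1** *Uniformly in $H$, we have $|\mu(H)-\mu_\gamma(H)|+|\phi(H)-\phi_\gamma(H)|\le C\|g\|_0$. If $\|g\|_0$ is small, every principal hyperplane is of the form $H(s,\tau)$ with $|\tau|^2\le C\|g\|_0\le1$.*

**Proof.** The ratio of the two conditional densities is $1+O(\|g\|_0)$, and $\phi_\gamma\le\operatorname{Trace}(\Sigma)$. Taking moments about $\mu_\gamma(H)$ gives the first claim. For the second, compare with the hyperplane of slope 0 through the same point. □

In particular, for small $\|g\|_0$ and $|\tau|\le1$, the first coordinate $\bar x=s+\tau\cdot m$ of the conditional mean satisfies
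$$|\bar x-s|\le|s||\tau|^2+|\tau|,\qquad \operatorname{dist}(\bar x,[s/2,s])\le1.\tag{3}$$
Here $[s/2,s]$ is the segment with these endpoints.

Both examples use a large parameter $N$, a phase and a wavelength:
$$\Theta(x)=N\sinh x,\qquad \delta(x)=\frac1{\Theta'(x)}=\frac1{N\cosh x}.$$
We write $\delta$ for $\delta(s)$. For bounded $|x-s|$,
$$\delta(x)=\delta\,(1+O(|x-s|)),\qquad \Theta(x)=\Theta(s)+\frac{x-s}{\delta}+O\Big(\frac{(x-s)^2}{\delta}\Big).\tag{4}$$
The symbol $O^*(A)$ denotes a quantity bounded by $C\langle s\rangle^CA$, with $C$ independent of $N$, $s$ and $\tau$. For functions of $(x,y)$, read $x$ for $s$. We repeatedly use the following fact: for all $k$ and all $b>0$,
$$\sup_s\,\langle s\rangle^k\delta(s)^b\to0\quad\text{as }N\to\infty.\tag{5}$$

Now let $g=g_0+g_1$. Assume that $g_0$ is smooth, even in $y$ and independent of $N$, with bounded derivatives of all orders and $\|g_0\|_0\le1/4$. Let $m^0$ and $\phi^0$ refer to $f_{g_0}$, and put
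$$v(s)=\phi^0(s,0),\qquad k_s(y)=\frac{\gamma_D(y)}{\int\gamma_D\,(1+g_0(s,\cdot))},\qquad \rho_s(y)=(|y|^2-v(s))\,k_s(y).$$

**Lemma 2** *Let $\nu=1$ or $\nu=\delta$. Suppose that $g_1$ is smooth, vanishes for $|y|>R$ with $R$ fixed, and satisfies*
$$g_1=O^*(\delta),\qquad\partial_xg_1=O^*(\nu),\qquad\partial_x^2g_1=O^*(\nu/\delta).$$
*For large $N$ and $|\tau|\le1$, the differences $\phi-\phi^0$ and $m-m^0$ are $O^*(\delta)$, and their gradients are $O^*(\nu)$. Moreover,*
$$m=m^0+\int y\,k_s(y)\,g_1(s+\tau\cdot y,y)\,dy+O^*((\delta+|\tau|)\delta),$$
$$\phi=\phi^0+\int\rho_s(y)\,g_1(s+\tau\cdot y,y)\,dy+\mathcal E(s,\tau),$$
*where*
$$\mathcal E=O^*((\delta+|\tau|)\delta),\qquad \partial_s\mathcal E=O^*((\delta+|\tau|)\nu),\qquad \nabla^2\mathcal E=O^*((\delta+|\tau|)\nu/\delta).$$

**Proof.** Put $|y|_\tau^2=|y|^2+(\tau\cdot y)^2$ and
$$k_{s,\tau}=w_{s,\tau}\Big/\int w_{s,\tau}(y)\,(1+g_0(s+\tau\cdot y,y))\,dy.$$
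Let $I_0,I_1,I_2$ be the integrals of $g_1(s+\tau\cdot y,y)$ against the kernels
$$k_{s,\tau},\qquad (y-m^0)\,k_{s,\tau},\qquad (|y-m^0|_\tau^2-\phi^0)\,k_{s,\tau}.$$
Then, exactly,
$$m-m^0=\frac{I_1}{1+I_0},\qquad \phi-\phi^0=\frac{I_2}{1+I_0}-\frac{|I_1|_\tau^2}{(1+I_0)^2}.$$
On $|y|\le R$ the kernels and all their derivatives in $(s,\tau)$ are $O^*(1)$. So each $I_i$ is $O^*(\delta)$, with first derivatives $O^*(\nu)$ and second derivatives $O^*(\nu/\delta)$. By (5), $|I_0|\le1/2$ for large $N$. The terms of order two or more in the $I_i$ are therefore $O^*(\delta^2)$, with first derivatives $O^*(\delta\nu)$ and second derivatives $O^*(\nu)$.

At $\tau=0$ we have $m^0=0$, and the last two kernels are $yk_s$ and $\rho_s$. Replacing the kernels by these values changes them, and their $s$-derivatives, by $O^*(|\tau|)$. In a second derivative of the resulting error, any term in which a $\tau$-derivative falls on the kernel is $O^*(\nu)$. The stated bounds follow. □

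### Proof of Theorem 1

We need two more lemmas. For small $\eta>0$, the slowly varying part is
$$g_0(x,y)=\eta\,(\pi/2+\arctan x)\cos y_1 .$$
Put $\beta(x)=\eta\exp(-\lambda_2/2)(\pi/2+\arctan x)$, so that $k_s=\gamma_D/(1+\beta(s))$.

**Lemma 3** *For small $\eta$ we have $v=\kappa-\lambda_2^2\beta/(1+\beta)$, and hence $c_1\eta\langle s\rangle^{-2}\le-v'(s)\le C\eta\langle s\rangle^{-2}$. For all $s$ and $|\tau|\le1$,*
$$|m^0|\le C\langle s\rangle|\tau|,\qquad \phi^0(s,\tau)\ge v(s+\tau\cdot m^0)+\tfrac12c_0|\tau|^2 .$$
*The positive constants $c_1$ and $C$ depend only on $\Sigma$.*

**Proof.** Given $z=(x,y)$, take $W\sim N_d(0,C_\tau)$ and reweight its law by $1+g_0(x+\tau\cdot W,y+W)$. Under the new law, let $n(z,\tau)$ be the mean of $W$ and $F(z,\tau)$ the total variance of $(\tau\cdot W,W)$. The functions $n$ and $F-\phi_\gamma$, and their derivatives up to order two, are $O(\eta)$ uniformly in $z$ and $|\tau|\le1$.

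Let $z_0=(x_0,y_0)=\mu_\gamma(H(s,\tau))$. Then
$$m^0=y_0+n(z_0,\tau),\qquad\phi^0=F(z_0,\tau),\qquad |y_0|=|x_0D\tau|/\lambda_1\le|x_0||\tau|.$$
By symmetry, $n=0$ when $y=\tau=0$. So $|n(z_0,\tau)|\le C\eta\min(1,\langle x_0\rangle|\tau|)$, which gives the bound on $m^0$.

At $\tau=0$ the normalizing constant of the reweighted law is $1+\beta\cos y_1$, with $\beta=\beta(x)$. Differentiating twice with respect to the normal mean gives
$$F(z,0)=\kappa+\lambda_2^2\,\partial_{y_1}^2\log(1+\beta\cos y_1)=\kappa-\lambda_2^2\beta\,\frac{\beta+\cos y_1}{(1+\beta\cos y_1)^2}.$$
For $0<\beta<1/2$ the last fraction increases with $\cos y_1$. This gives the formula for $v$ and the inequality $F(z,0)\ge v(x)$.

Since $C_\tau=D+O(|\tau|^2)$, only the weight contributes to the first $\tau$-derivative at 0:
$$\nabla_\tau F(z,0)=\frac{\eta}{\langle x\rangle^2}\,\frac{E[(|W-n|^2-F)\,W\cos(y_1+W_1)]}{1+\beta\cos y_1},\qquad W\sim N_d(0,D).$$
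The last fraction vanishes at $y=0$ and has bounded $y$-gradient. So $|\nabla_\tau F(z_0,0)|\le C\eta|\tau|$. Taylor's formula for $F-\phi_\gamma$ now gives
$$\phi^0\ge v(x_0)+(c_0-C\eta)|\tau|^2.$$
Finally, $s+\tau\cdot m^0=x_0+\tau\cdot n$. The bounds on $n$ and $v'$ give $|v(x_0+\tau\cdot n)-v(x_0)|\le C\eta|\tau|^2$. □

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $A(t)=\sin t+\sin2t$ and
$$J(t,w)=A(t+w)-A(t-w)=2\cos t\sin w+2\cos2t\sin2w.$$
Define
$$U=\{(t,u)\in\mathbb T\times\mathbb R^d:\ \sqrt\kappa\,|u|<7,\ \ \sqrt\kappa\,u_1J(t,\sqrt\kappa\,u_1)>1\}.$$
This set is open, is invariant under $u\mapsto-u$, and contains no point with $u=0$.

Every $t$ occurs in $U$. Indeed, if $|\cos t|\ge1/2$, then $J(t,w)\ge1$ for $w=\pi/2$ or $3\pi/2$. Otherwise $\cos2t\le-1/2$, and $J(t,w)\ge1$ for $w=3\pi/4$ or $7\pi/4$. In both cases $(t,we/\sqrt\kappa)\in U$.

**Lemma 4** *There are $T\in C_c^\infty(\mathbb T\times\mathbb R^d)$, even in $y$, and a finite set $\mathcal U\subset\mathbb R^d$ such that*
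$$\Psi(t,u)=\int\rho(y)\,T(t+u\cdot y,y)\,dy$$
*satisfies $\Psi\ge-1$ outside $U$, and $\min_{u\in\mathcal U}\Psi(t,u)\le-4$ for every $t$.*

**Proof.** By compactness, there are finitely many short open arcs $\mathcal I_j$ and balls $B_j$ with $\mathcal I_j\times B_j\subset U$, and closed arcs $\mathcal I'_j\subset\mathcal I_j$ that cover $\mathbb T$. Passing to smaller balls, we may assume that the sets $\pm B_j$ are pairwise disjoint. Let $\mathcal U$ be the set of centres of the $B_j$.

Take continuous $b_j\ge0$, supported in $B_j$ and equal to 1 at its centre. Take continuous $\psi_j$ on $\mathbb T$ with mean zero, $\psi_j\ge0$ off $\mathcal I_j$, and $\psi_j\le-5$ on $\mathcal I'_j$. It suffices to make $\Psi$ uniformly within 1 of
$$\Psi_0(t,u)=\sum_j\psi_j(t)\,[b_j(u)+b_j(-u)].$$

By Fejér's theorem, $\Psi_0$ is a uniform limit of finite sums of terms $\exp(ikt)F_k(u)$, with $k\ne0$ and $F_k$ continuous and compactly supported. Let $h\in C_c^\infty(\mathbb R^d)$ vanish near the sphere $|y|^2=\kappa$. The choice $T=\exp(ikt)h/\rho$ produces
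$$\Psi=\exp(ikt)\int h(y)\exp(iku\cdot y)\,dy.$$
Such functions $h$ are dense in $L^1$. Fourier transforms of $L^1$ functions are uniformly dense in the continuous functions vanishing at infinity. So a complex $T$ gives the required approximation. Since $\Psi_0$ is real and even in $u$, we may take the real part of $T$ and symmetrize it in $y$. □

*Step 1: the density.* Take parameters $K_0\ge1$ and $0<\theta\le1$, and put
$$a(x)=\frac{\theta\eta}{\langle x\rangle^2},\qquad K(x)=K_0\langle x\rangle,\qquad \omega(x)=\frac{\eta\,a(x)}{K(x)},\qquad \xi(x)=\sqrt{v(x)}\;e .$$
Define
$$S(x,t,y)=K(x)A(t)\,\frac{\zeta_{\omega(x)}(y-\xi(x))+\zeta_{\omega(x)}(y+\xi(x))}{\gamma_D(y)},$$
$$G(x,t,y)=a(x)T(t,y)+S(x,t,y),\qquad g_1(x,y)=\delta(x)\,G(x,\Theta(x),y).$$
Let $g=g_0+g_1$. It is smooth and even in $y$.

We fix $K_0$ large and $\theta$ small, then $\eta$ small, then $N$ large. In this proof, $C$ and $O(\cdot)$ depend only on $\Sigma$, $T$ and $\zeta$. The constants in $O^*$ may also depend on $K_0$, $\theta$ and $\eta$.

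The function $G$ vanishes outside a fixed ball in $y$, and its derivatives grow at most polynomially in $x$. So Lemma 2 applies with $\nu=1$, and $\nabla g_1=O^*(1)$. For $|z-z'|\le1$,
$$|g_1(z)-g_1(z')|\le C'\langle x\rangle^{C'}\min(\delta(x),|z-z'|)\le C'\langle x\rangle^{C'}\delta(x)^{1-r}|z-z'|^r,$$
with $C'$ independent of $N$. By (5), $\|g_1\|_r\to0$. Also $\|g_0\|_r\le C\eta$. Hence we can ensure $\|g\|_r<\varepsilon$.

*Step 2: three estimates.* Suppose $|\tau|\le\delta^{1/3}$. Put $t=\Theta(s)$ and $u=\tau/\delta$, and evaluate $a,K,\omega,\xi,\beta$ at $s$. By (4), for bounded $y$,
$$\vartheta:=\Theta(s+\tau\cdot y)=t+u\cdot y+O(|\tau|^2/\delta).$$
At the point $(s+\tau\cdot y,y)$ we have
$$g_1=\delta\,G(s,\vartheta,y)+O^*(\delta^{4/3}),\qquad \partial_xg_1=\partial_tG(s,\vartheta,y)+O^*(\delta^{1/3}).$$
On the support of $S(s,\cdot,\cdot)$ we have $\big||y|^2-v(s)\big|\le C\omega$. Therefore
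$$\int|\rho_s|\,\sup_t(|S|+|\partial_tS|)\,dy\le CK\omega=C\eta a .$$
Also $\rho_s=\rho+O(\eta)$ for bounded $y$, and $\partial_s\phi^0=v'(s)+O^*(|\tau|)$. Apply Lemma 2 and absorb the $O^*$ errors by (5). This gives
$$\phi=\phi^0+\delta a\,[\Psi(t,u)+O(\eta)]+O(\eta|\tau|^2)\tag{6}$$
and $\partial_s\phi=v'(s)+O(a)$. By Lemma 3, we can fix $\theta$ so small that
$$\partial_s\phi(s,\tau)<0\qquad\text{whenever }|\tau|\le\delta(s)^{1/3}.\tag{7}$$

Now let $(t,u)\in U$, so that $|\tau|\le C\delta$. Lemmas 2 and 3 give
$$\frac{u\cdot m}{\delta}=\frac{K}{1+\beta}\,\big[(u\cdot\xi)\,J(t,u\cdot\xi)+O(\omega)\big]+O(\langle s\rangle).$$
Here $u\cdot\xi=\sqrt\kappa\,u_1+O(\eta)$. By the definition of $U$, the right side is at least $\langle s\rangle[K_0(1-C\eta)-C]$. With $K_0$ large and $\eta$ small, we get
$$\tau\cdot m(s,\tau)>0\qquad\text{whenever }(\Theta(s),\tau/\delta(s))\in U.\tag{8}$$

*Step 3: the slope at a POP is small.* Suppose that $\bar z=(\bar x,m)$ is a POP, with hyperplane $H(s,\tau)$. By Lemma 1, $|\tau|\le1$. Since $m-m^0=O^*(\delta)$, Lemma 3 gives
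$$\phi^0(s,\tau)\ge v(\bar x)+\tfrac12c_0|\tau|^2-O^*(\delta|\tau|).\tag{9}$$
On the other hand, $\phi(s,\tau)\le\phi(\bar x,0)=v(\bar x)+O^*(\delta(\bar x))$. Hence
$$|\tau|^2=O^*(\delta(s)+\delta(\bar x)).$$
By (3), this is $O^*(\exp(-|s|/2)/N)$. By (3) again, $|\bar x-s|\le1$ for large $N$, so $\delta(\bar x)\le C\delta$. We conclude that
$$|\tau|=O^*(\delta^{1/2}),\qquad m=O^*(\delta^{1/2}),\qquad \bar x-s=O^*(\delta).$$
In particular, (6) applies. Together with (9), it gives, for small $\eta$,
$$\phi(s,\tau)\ge v(\bar x)+\delta a\,[\Psi(t,u)-C\eta].\tag{10}$$

*Step 4: the contradiction.* Choose $u'\in\mathcal U$ with $\Psi(\Theta(\bar x),u')\le-4$. Put $\tau'=\delta u'$ and $s'=\bar x-\tau'\cdot m$, so that $\bar z\in H(s',\tau')$. Since $s'-\bar x=O^*(\delta^{3/2})$, we have
$$\Theta(s')=\Theta(\bar x)+O^*(\delta^{1/2}),\qquad \frac{\tau'}{\delta(s')}=u'+O^*(\delta),\qquad \delta(s')a(s')=\delta a\,(1+O^*(\delta)).$$
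As $\phi^0$ is even in the slope, $\phi^0(s',\tau')=v(s')+O^*(\delta^2)=v(\bar x)+O^*(\delta^{3/2})$. Thus (6) gives
$$\phi(s',\tau')\le v(\bar x)+\delta a\,[-4+C\eta].$$

Since $H(s,\tau)$ is principal at $\bar z$, comparison with (10) yields $\Psi(t,u)\le-4+2C\eta<-1$. By Lemma 4, $(t,u)\in U$. Then $|\tau|\le C\delta$, and $\tau\cdot m>0$ by (8). Inequality (7) holds along the segment from $s$ to $s+2\tau\cdot m$, whose length is $O^*(\delta^{3/2})$. So $\phi(s+2\tau\cdot m,\tau)<\phi(s,\tau)$, which contradicts (1). □

### Proof of Theorem 2

The symbols $T$, $\Psi$, $K$ and $\omega$ are defined afresh in this proof.

**Lemma 5** *There are even functions $T_1,T_2,\chi\in C_c^\infty(\mathbb R^d)$, depending only on $D$, such that*
$$T(t,y)=T_1(y)\cos t+T_2(y)\cos2t,\qquad Q(t,y)=T(t,y)-\chi(y)\log\cosh t$$
*and $\Psi(t,u)=\int\rho(y)\,Q(t+u\cdot y,y)\,dy$ have the following properties.*

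*(a) $|\partial_tT|+2|T|\tanh t\le\chi\tanh t$ for $t\ge0$.*

*(b) $\partial_t\Psi(t,u)\ge M(t,u):=\min\{1,\,t/(1+|u|)\}$ for $t>0$.*

*(c) $-\int\rho\chi\ge1+\int|\rho|\sup_t|\partial_tT|$.*

*(d) $\min_{j=1,2,3}\Psi(t,je)\le\Psi(t,0)-1$ for every $t$.*

**Proof.** Take $T_1$ and $T_2$ supported in $\Omega=\{|y|^2>\kappa\}$. Their contribution to $\Psi$ is $b_1(u)\cos t+b_2(u)\cos2t$, where
$$b_k(u)=\int\rho(y)\,T_k(y)\cos(ku\cdot y)\,dy$$
is a Schwartz function. For each $k$, the even functions $\cos(kjy_1)$, $j=0,\dots,3$, are linearly independent on $\Omega$. So we can prescribe the values at $u=0,e,2e,3e$ to be $(0,4,-4,0)$ for $b_1$ and $(0,0,0,4)$ for $b_2$. This contribution then vanishes at $u=0$. Its minimum over $e,2e,3e$ is $4\min(-|\cos t|,\cos2t)\le-2$. Its $t$-derivative is bounded in absolute value by $CM(t,u)$.

Choose an even $\chi_1\ge0$ in $C_c^\infty(\Omega)$ so large that (a) holds with $\chi_1$ in place of $\chi$. Its contribution to $\partial_t\Psi$ is $-\int\rho\chi_1\tanh(t+u\cdot y)\,dy$. This is bounded, vanishes at $t=0$, and has $t$-derivative $O(1/(1+|u|))$. So it too is bounded in absolute value by $CM(t,u)$.

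Now set
$$\chi=\chi_1+K\zeta_\omega/|\rho|,\qquad 0<\omega<\min(1,\sqrt\kappa).$$
Since $\rho<0$ on the support of $\zeta_\omega$, the last term contributes $K$ to $-\int\rho\chi$. It contributes
$$\frac K2\int\zeta_\omega(y)\,[\tanh(t+u\cdot y)+\tanh(t-u\cdot y)]\,dy$$
to $\partial_t\Psi$. The bracket is the integral of $\cosh^{-2}$ over $[u\cdot y-t,\,u\cdot y+t]$. It is positive, and it is at least $c\min(t,1)$ on the slab $|u\cdot y|\le t+1$. This slab has $\zeta_\omega$-mass at least $c\min\{1,(1+t)/(1+|u|)\}$, with $c>0$ independent of $\omega$. So the contribution is at least $c'KM(t,u)$. A large $K$, independent of $\omega$, gives (b) and (c).

It remains to check (d). The function $\log\cosh$ is convex, and $\rho\chi_1$ is even and nonnegative. So the contribution of $\chi_1$ to $\Psi(t,u)-\Psi(t,0)$ is at most 0. The function $\log\cosh$ is also 1-Lipschitz, so the last term of $\chi$ contributes at most $3K\omega$ when $|u|\le3$. Take $\omega\le1/(3K)$. □

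*Step 1: the density.* Put $\sigma=10\lambda_2(1-\lambda_2/\lambda_1)$ and
$$h(x)=\int_x^\infty\delta(x')\tanh\Theta(x')\,dx',\qquad g(x,y)=\sigma\big[\delta(x)^2\,T(\Theta(x),y)+h(x)\chi(y)\big].$$
The function $h$ is even and $0<h\le2\delta$. So $g$ is even in $x$ and in $y$, and $\phi$ is even in $s$ and in $\tau$. Differentiation gives
$$\partial_xg=\sigma\delta(x)\big[\partial_tQ(\Theta(x),y)-2\delta(x)\tanh(x)\,T(\Theta(x),y)\big],\tag{11}$$
$$\partial_x^2g=\sigma\big[\partial_t^2Q(\Theta(x),y)+O(\delta(x))\big].\tag{12}$$
All $t$-derivatives of $Q$ of positive order are bounded. Hence $\|g\|_1\le C\sigma/N$ and $\|g\|_2\le C\sigma$, with $C$ depending only on $D$. By interpolation, $\|g\|_r\to0$ as $N\to\infty$ for every $r<2$.

Moreover,
$$\nabla^2\log f_g\le-\Sigma^{-1}+\frac{\nabla^2g}{1+g}\le(-1/\lambda_1+C\sigma)I.$$
This gives strong log-concavity when $\lambda_1/\lambda_2$ is close to 1.

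For $x\ge0$ and $N\ge1$ we have $\delta(x)\tanh x\le\tanh\Theta(x)$. So (11) and (a) give $\partial_xg\le0$ there, and $f_g(x,y)$ is strictly decreasing in $|x|$.

Lemma 2 applies with $g_0=0$, $g_1=g$ and $\nu=\delta$. Then $\phi^0=\phi_\gamma$ and $\rho_s=\rho$. From now on constants may depend on $\Sigma$, and $N$ is large.

*Step 2: $H(s,0)$ is never principal at its mean $(s,0)$.* Let $t=\Theta(s)$, choose $u=je$ by (d), and put $\tau=\delta u$. The remainder $\mathcal E$ of Lemma 2 is even in $\tau$. The bound on its second derivatives therefore gives $\mathcal E(s,\tau)-\mathcal E(s,0)=O^*(\delta^3)$. By (4) and (11),
$$g(s+\tau\cdot y,y)-g(s,y)=\sigma\delta^2\,[Q(t+u\cdot y,y)-Q(t,y)]+O(\delta^3).$$
By (2), $\phi_\gamma(\tau)-\kappa\le0.9\,\sigma\delta^2$. Hence, for every $s$,
$$\phi(s,\tau)-\phi(s,0)\le\sigma\delta^2\,[0.9+\Psi(t,u)-\Psi(t,0)]+O^*(\delta^3)<0 .$$
Both hyperplanes contain $(s,0)$, which proves the claim.

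*Step 3: the slope at a POP is small.* Let $H(s,\tau)$, with $s\ge0$, be principal at its mean $(\bar x,m)$. By Lemma 1, $|\tau|\le1$. Put $\Delta=\phi-\phi_\gamma$, whose gradient is $O^*(\delta)$. From $\phi(s,\tau)\le\phi(\bar x,0)$ and (3),
$$c_0|\tau|^2\le\Delta(\bar x,0)-\Delta(s,\tau)=O^*(\exp(-s/2)\,|\tau|/N).$$
So, with $C_1$ independent of $N$,
$$|\tau|\le C_1\exp(-s/4)/N.\tag{13}$$

*Step 4: $\partial_s\phi>0$ whenever $s>0$ and (13) holds.* On this region, any quantity that is $O^*(\delta+|\tau|)$ tends to 0 uniformly as $N\to\infty$. Let $g$ vanish for $|y|>R$. Fix $t_0>RC_1$ such that
$$(1-\tanh(t_0-RC_1))\int|\rho|\chi\le\tfrac12.$$

If $s\ge t_0/N$, then $\Theta(s+\tau\cdot y)\ge t_0-RC_1$ for $|y|\le R$. Lemma 2, (11) and (c) give
$$\partial_s\phi=\sigma\delta\Big[\int\rho(y)\,\partial_tQ(\Theta(s+\tau\cdot y),y)\,dy+o(1)\Big]\ge\sigma\delta\,[\tfrac12-o(1)]>0 .$$

If $0\le s\le t_0/N$, then $\Theta(s+\tau\cdot y)=N(s+\tau\cdot y)+O(N^{-2})$. Lemma 2 and (12) give
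$$\partial_s^2\phi(s,\tau)=\sigma\,\partial_t^2\Psi(Ns,N\tau)+O(1/N).$$
By evenness, $\partial_s\phi(0,\tau)=0$ and $\partial_t\Psi(0,N\tau)=0$. Integrating from 0 and using (b), we get for $s>0$
$$\frac{\partial_s\phi(s,\tau)}{s}\ge\sigma\min\Big\{\frac1{t_0},\frac1{1+C_1}\Big\}-O(1/N)>0 .$$

*Step 5: conclusion.* By central symmetry, every hyperplane through 0 has mean 0. So 0 is a POP, and it is the only one whose hyperplane has $s=0$.

Suppose that there is another POP, with hyperplane $H(s,\tau)$. By symmetry we may take $s>0$. By Step 2, $\tau\neq0$. The number $\tau\cdot m$ is a positive multiple of
$$\int(\tau\cdot y)\,[f_g(s+\tau\cdot y,y)-f_g(s-\tau\cdot y,y)]\,dy .$$
This is negative, because $f_g$ is strictly decreasing in $|x|$.

Also $m(0,\tau)=0$, and $\partial_sm$ is bounded by Lemma 2, so $|m|\le Cs$. With (13) this gives $0<s+2\tau\cdot m<s$. Condition (13) remains true when $s$ decreases. So Step 4 gives $\phi(s+2\tau\cdot m,\tau)<\phi(s,\tau)$, which contradicts (1). □

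### Proof of Theorem 3

Here $o(1)$ refers to $\|g\|_1\to0$. Let $V(s,\tau)$ be the $f_g$-probability of the halfspace $\{x\le s+\tau\cdot y\}$. Then
$$\partial_sV=\int f_g(s+\tau\cdot y,y)\,dy>0,\qquad \nabla_\tau V=m\,\partial_sV.$$
These first derivatives involve no derivative of $g$. So $V$ is of class $C^2$, and it converges to its normal counterpart in $C^2$ on compact sets.

For $|a|\le2$, define $q_a(\tau)$ by $V(q_a(\tau),\tau)=\Phi(a)$, where $\Phi$ is the standard normal distribution function. The Implicit Function Theorem gives Dupin's identity
$$\nabla q_a(\tau)=-m(q_a(\tau),\tau).\tag{14}$$
It also gives $q_a\to a\,(\lambda_1+\tau^tD\tau)^{1/2}$ in $C^2$ on $\{|\tau|\le1\}$, uniformly in $a$. The square root has a positive definite Hessian. So for small $\|g\|_1$, the function $q_a$ is convex on this ball when $1\le a\le2$, and concave when $-2\le a\le-1$.

Let $H_0=H(q_a(\tau_0),\tau_0)$ minimize $\phi$ over the compact family
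$$\mathcal K=\{H(s,\tau):|\tau|\le1,\ q_{-2}(\tau)\le s\le q_2(\tau)\}.$$
Comparison with $\tau=0$ and Lemma 1 give $\tau_0=o(1)$. Hence $m=o(1)$ on $H_0$. By (14), the hyperplane through $\mu(H_0)$ with slope $\tau$, $|\tau|\le1$, has intercept
$$s(\tau)=q_a(\tau_0)+\nabla q_a(\tau_0)\cdot(\tau-\tau_0)=a\sqrt{\lambda_1}+o(1).$$
If $a\ge1$, convexity gives $s(\tau)\le q_a(\tau)\le q_2(\tau)$. If $a<1$, then $s(\tau)\le\sqrt{\lambda_1}+o(1)<q_2(\tau)$. In the same way, $s(\tau)\ge q_{-2}(\tau)$.

By Lemma 1, it follows that every principal hyperplane at $\mu(H_0)$ belongs to $\mathcal K$. So $H_0$ is itself principal there, and $\mu(H_0)$ is a POP. □

### Proof of Theorem 4

Here $o(1)$ refers to $\|g\|_2\to0$, with $L$ fixed. By (2), $\phi_\gamma$ has a positive definite Hessian on some ball $|\tau|\le b$. On the set $|x|\le L+1$, $|y|\le1$, $|\tau|\le b$, the function $\phi(x-\tau\cdot y,\tau)$ converges to $\phi_\gamma(\tau)$ in $C^2$.

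By Lemma 1 and strict convexity in $\tau$, each such $z=(x,y)$ has a unique principal hyperplane, and its slope $\tau^*(z)$ is $o(1)$. By the Implicit Function Theorem, $\tau^*$ is $C^1$ with derivative $o(1)$. Also $m\to m_\gamma$ in $C^1$ on compact sets, and $m_\gamma(s,0)=0$ for all $s$. Hence
$$P(x,y)=m\big(x-\tau^*(z)\cdot y,\ \tau^*(z)\big)$$
is $o(1)$ in $C^1$.

So $P(x,\cdot)$ is a contraction of the closed unit ball. Its fixed point $\alpha(x)$ is a $C^1$ function of $x$, with $C^1$ norm $o(1)$. A point $(x,y)$ with $|x|\le L$ and $|y|\le1$ is a POP exactly when $y=P(x,y)$.

Finally, let $(x,y)$ be any POP with $|x|\le L$. By Lemma 1 its slope $\tau$ is $o(1)$, and the point is within $o(1)$ of the normal conditional mean $(x_0,-x_0D\tau/\lambda_1)$. Hence $y=o(1)$, and there are no further POPs in the slab. □

### Proofs of the corollaries

**Proof of Corollary 1.** Let $\phi^*(z)$ be the minimum of $\phi$ over the hyperplanes through $z$. It is continuous. Since $z_{k+1}\in H_k$, the sequence $\phi(H_k)=\phi^*(z_k)$ is nonincreasing, and so it has a limit.

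Suppose that $z_{k+1}\to z$ along a subsequence. Along a further subsequence, $H_k$ converges to a hyperplane $H$. Then $\mu(H)=z$ and $\phi(H)=\lim\phi^*(z_k)=\phi^*(z)$. So $z$ is a POP, which is impossible. This proves (i).

For (ii), let $g_n\to g$ uniformly. As in Lemma 1, the conditional means and total variances converge uniformly in $H$. If each $f_{g_n}$ had a POP in $K$, a subsequence of these points and of their hyperplanes would converge to a POP of $f_g$ and its hyperplane. □

**Proof of Corollary 2.** This is Le Cam's two-point argument (see Tsybakov 2009, Chapter 2). Take $g$ from Theorem 2. The sets $\Gamma_L(\gamma)=[-L,L]\times\{0\}$ and $\Gamma_L(f_g)=\{0\}$ are at Hausdorff distance $L$. So no value of $\hat\Gamma$ is at distance less than $L/2$ from both.

The two laws of the sample are within $Cn\|g\|_0$ in total variation. Hence the two error probabilities add up to at least $1-Cn\|g\|_0$. Let $\|g\|_0\to0$. □

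## References

Delattre, S. and A. Fischer (2020). On principal curves with a length constraint. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **56**. arXiv:1707.01326.

Delicado, P. (1998). Principal curves and principal oriented points. Working Paper 309, Departament d'Economia i Empresa, Universitat Pompeu Fabra.

Delicado, P. (2001). Another look at principal curves and surfaces. *Journal of Multivariate Analysis*, **77**, 84–116.

Delicado, P. and M. Huerta (2003). Principal curves of oriented points: theoretical and computational improvements. *Computational Statistics*, **18**, 293–315.

Einbeck, J., G. Tutz, and L. Evers (2005). Local principal curves. *Statistics and Computing*, **15**, 301–313.

Hastie, T. and W. Stuetzle (1989). Principal curves. *Journal of the American Statistical Association*, **84**, 502–516.

Kégl, B., A. Krzyżak, T. Linder, and K. Zeger (2000). Learning and design of principal curves. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **22**, 281–297.

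Nagy, S., C. Schütt, and E. M. Werner (2019). Halfspace depth and floating body. *Statistics Surveys*, **13**, 52–118.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics*, **60**, 383–396.

Ozertem, U. and D. Erdogmus (2011). Locally defined principal curves and surfaces. *Journal of Machine Learning Research*, **12**, 1249–1286.

Patáková, Z., M. Tancer, and U. Wagner (2022). Barycentric cuts through a convex body. *Discrete & Computational Geometry*, **68**. arXiv:2003.13536.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
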